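\documentclass[a4paper,notitlepage,amsmath,amssymb,aps,10pt,onecolumn,pre]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{result}{Result}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\T}{\top}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tF}{\tilde{\mathcal{F}}}
\newcommand{\tI}{\tilde{\mathcal{I}}}
\newcommand{\htau}{\hat{\tau}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Sharp limits on the information lost by time averaging in multistate sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary sensor that is read out by time averaging is known to lose at most half a bit about a constant signal in the long time limit. We determine this loss for Markov sensors with any finite number of states and arbitrary nonequilibrium driving. The signal is assumed to shift the free energies of the states, and each shift is shared between a forward and a backward rate with non-negative weights. For receptors whose binding steps have a common asymmetry parameter, the binary value remains an upper bound at any driving. At a given signal value, every such receptor is matched by a ring with no more states, no larger affinity and no larger dissipation per binding event. This yields the exact energy-accuracy tradeoff of time averaging for mass-action receptors. For general networks and signals with several components, we derive sharp upper and lower bounds on the loss in terms of the asymmetry parameters and the largest cycle affinity. The upper bounds also control the loss of the linear noise approximation for many independent sensors measuring a weak time-dependent signal.
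\end{abstract}

\maketitle

\section{Introduction}

Berg and Purcell \cite{berg77} asked how accurately a cell can infer a concentration from the fraction of time for which a receptor is occupied. Endres and Wingreen \cite{endr09} showed that the complete binding record gives an estimate with half the variance. Hartich and Seifert \cite{hart16} traced this gain to the way in which a signal is divided between the two rates of a binary sensor. In terms of an asymmetry parameter $\alpha$, they found that time averaging loses the information
\begin{equation}
 \varDelta\cI=\tfrac12\ln(4\alpha^2-4\alpha+2)
 \label{eq:binary}
\end{equation}
in the long time limit, which is at most $1/2$\,bit for $0\le\alpha\le1$. They found the same loss in the linear noise approximation, and they left driven multistate sensors and changing signals for future work. Moor et al.\ \cite{moor25} have since explained the loss of the linear noise approximation by the merging of reaction channels, and have computed it for several networks with fluctuating inputs.

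A receptor with more than two states can use free energy to make time averaging more accurate \cite{lang14}. The closest general result is due to Harvey, Lahiri and Ganguli \cite{harv23}. For a receptor with one unbound state that produces the entropy $s$ per binding event, they showed that the squared relative error, multiplied by the mean number of binding events, is at least $\max\{1,8/(4+s)\}$. They obtained the optimal tradeoff numerically for up to ten states and observed that nonuniform rings attain it. More generally, the precision of a response is bounded by traffic and dissipation \cite{asly24,kwon24,ptas24}, and the size of a response is bounded by cycle affinities \cite{owen20,fern23}.

In this paper, we extend Eq.~\eqref{eq:binary} to finite Markov networks in which the signal shifts the free energies of the states and all asymmetry parameters lie between zero and one. For receptors with a common $\alpha$, we show that Eq.~\eqref{eq:binary} is the largest possible loss at any driving. We also find the smallest possible loss at a given number of states, dissipation and affinity. This proves the optimality of rings observed in Ref.~\cite{harv23} and replaces the bound given there by the exact tradeoff. For sensors whose transitions have different asymmetry parameters, we find the exact range of the loss at a given affinity.

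Section~\ref{sec:model} introduces the model, and Sec.~\ref{sec:main} states the results on time averaging. Section~\ref{sec:LNA} treats the linear noise approximation, and Sec.~\ref{sec:conclusion} concludes. Appendix~\ref{app:projection} collects basic identities. The results on receptors and on general networks are proved in Appendices~\ref{app:receptor} and \ref{app:affinity}. The limits of the mutual information are derived in Appendices~\ref{app:long} and \ref{app:LNA}.

\section{Model}
\label{sec:model}

The states $i=1,\dots,n$ of the sensor form a connected graph with at most one edge between any two states. Each edge carries positive rates $w_{ij}(x)$ and $w_{ji}(x)$ for the jumps $i\to j$ and $j\to i$. The rates are continuously differentiable in the signal $x\in\mathbb R^d$. In units with $k_{\rm B}T=1$, the signal lowers the free energy of state $i$ by $x\cdot u_i$, so that local detailed balance reads
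\begin{equation}
 \ln\frac{w_{ij}(x)}{w_{ji}(x)}=A_{ij}+x\cdot(u_j-u_i).
 \label{eq:LDB}
\end{equation}
We assume that the differences $u_j-u_i$ span $\mathbb R^d$. The constants $A_{ij}$ may include nonequilibrium driving. Their sum around a directed cycle is the affinity of this cycle, which does not depend on $x$. We denote by $\cA\ge0$ the largest affinity of a simple cycle, with $\cA=0$ for a tree. Equilibrium corresponds to $\cA=0$.

Each edge has its own asymmetry parameter, which may depend on $x$. We assume
\begin{equation}
 g_{ij}\equiv\partial_x\ln w_{ij}=(1-\alpha_{ij})(u_j-u_i),\qquad
 \alpha_{ij}=1-\alpha_{ji}\in[0,1],
 \label{eq:alpha}
\end{equation}
and write $\epsilon_{ij}\equiv1-2\alpha_{ij}$. An edge is called coupled if $u_i\ne u_j$ and neutral otherwise. The rates of a neutral edge do not depend on the signal. Equations~\eqref{eq:LDB} and \eqref{eq:alpha} are assumed throughout. For $n=2$ and $u_2-u_1=1$, they give the model of Ref.~\cite{hart16} with $0\le\alpha\le1$.

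We call the sensor a \emph{receptor} if $d=1$, if $u_j-u_i\in\{0,\pm1\}$ on every edge, and if all transitions with $u_j-u_i=1$ have the same constant $\alpha_{ij}=\alpha$. Then $u_i$ counts the bound ligands. Mass-action binding corresponds to $\alpha=0$, with $x$ the logarithm of the concentration. Any number of binding sites and internal states is allowed.

At fixed $x$, let $p_i$ be the stationary distribution and $\phi_{ij}\equiv p_iw_{ij}$ the stationary flux. The entropy production rate is $\sigma\equiv\sum_{ij}\phi_{ij}\ln(\phi_{ij}/\phi_{ji})$, where $\sum_{ij}$ runs over both directions of every edge. For functions on directed edges we use the scalar product
\begin{equation}
 (f,f')\equiv\sum_{ij}\phi_{ij}f_{ij}f'_{ij},\qquad \|f\|^2\equiv(f,f).
\end{equation}
A function $h$ of the states has the gradient $(\nabla h)_{ij}\equiv h_j-h_i$. Let $\Pi$ be the orthogonal projection onto the gradients. We define the $d\times d$ matrices
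\begin{equation}
 \cF\equiv(g,g^\T),\qquad \tF\equiv(\Pi g,\Pi g^\T).
\end{equation}
Here $\cF$ is the familiar Fisher information rate of a trajectory. The matrix $\tF$ plays the same role for time averages, see Appendix~\ref{app:projection}.

\section{Main results}
\label{sec:main}

A random constant signal $x$ acts on $N$ sensors during the time interval $[0,t]$. The initial states are independent of $x$. Given $x$ and the initial states, the sensors evolve independently. Let $\Gamma$ denote all $N$ trajectories, and let $\htau_i$ be the total time spent in state $i$. We compare the mutual informations
\begin{equation}
 \cI\equiv I[x{:}\Gamma],\qquad \tI\equiv I[x{:}\htau].
\end{equation}
The vector $\htau$ determines the time average of every state observable. Our first result reduces the loss to the function
\begin{equation}
 \ell(x)\equiv\frac12\ln\frac{\det\cF(x)}{\det\tF(x)},
\end{equation}
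which is continuous, and which is bounded by Result~\ref{res:affinity} below.

\begin{result}
\label{res:limit}
Fix $N$. If $x$ has a probability density and $\avg{|x|}<\infty$, then
\begin{equation}
 \varDelta\cI\equiv\lim_{t\to\infty}(\cI-\tI)=\avg{\ell(x)}.
 \label{eq:limit}
\end{equation}
Moreover, for every compact set $X\subset\mathbb R^d$,
\begin{equation}
 \limsup_{t\to\infty}\,\sup_{P}\,(\cI-\tI)\le\max_{x\in X}\ell(x),
 \label{eq:uniform}
\end{equation}
where the supremum runs over all signal distributions $P$ on $X$.
\end{result}

The form of Eq.~\eqref{eq:limit} is what one expects from the relation between mutual and Fisher information \cite{clar90,brun98}. The proof in Appendix~\ref{app:long} also shows that the non-Gaussian features of $\htau$ add nothing in the limit, and that no two signals have the same stationary distribution. Equation~\eqref{eq:uniform} covers discrete signals and signals whose width shrinks with $t$. Since the result holds for every fixed initial configuration, it is unchanged if the initial states are added to the readout, as in Ref.~\cite{hart16}. Below, $\varDelta\cI$ always refers to signals with a density and a finite first moment.

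We now evaluate $\ell$ for receptors. Let $\Phi$ be the stationary rate of binding events and $s\equiv\sigma/\Phi$ the entropy produced per binding event. Let $\chi_{ij}\equiv(u_j-u_i)^2$ be the indicator of the coupled edges, and set
\begin{equation}
 \lambda\equiv\|\Pi\chi\|^2/\|\chi\|^2\ge0 .
\end{equation}
For $n\ge3$ and $0<r,r'<1$, we define
\begin{equation}
 \lambda_n(r,r')\equiv\frac{(n-2)r^2r'}{2r+(n-2)r'},\qquad
 \cA_n(r,r')\equiv4\artanh r+2(n-2)\artanh r'.
 \label{eq:ringfunctions}
\end{equation}

\begin{result}
\label{res:receptor}
For every receptor,
\begin{equation}
 \ell(x)=\frac12\ln\frac{4\alpha^2-4\alpha+2}{1+(1-2\alpha)^2\lambda(x)}.
 \label{eq:receptor}
\end{equation}
In particular, $\varDelta\cI\le\frac12\ln(4\alpha^2-4\alpha+2)\le1/2$\,bit at any driving, and the first inequality is an equality for $\cA=0$. If $\lambda(x)>0$, then $n\ge3$ and there are $0<r,r'<1$ such that
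\begin{equation}
 \lambda(x)=\lambda_n(r,r'),\qquad
 \cA\ge\cA_n(r,r'),\qquad
 s(x)\ge r\cA_n(r,r').
 \label{eq:ring}
\end{equation}
Conversely, for all $n\ge3$ and $0<r,r'<1$, there is a ring with $n$ states, one of them unbound, for which all three relations are equalities at $x=0$. For $\alpha=0$, its rates can be chosen so that the total bound time is an optimal time average at $x=0$.
\end{result}

Thus driving never increases the loss of a receptor. The largest reduction available with $n$ states at a given dissipation or affinity is found by maximizing the explicit function $\lambda_n$ of two variables under the constraints in Eq.~\eqref{eq:ring}. Simple consequences are
\begin{equation}
 \lambda\le\min\Big\{1-\frac2n,\ \frac{s}{16},\ \frac{s}{s+4},\ \frac{\cA^2}{108},\ \frac{\cA}{\cA+4}\Big\},
 \label{eq:simple}
\end{equation}
where none of the constants can be improved. If the number of states is unrestricted, the infimum of the dissipation needed to reach a value $0<\lambda<1$ is
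\begin{equation}
 s_{\min}(\lambda)=4\min_{\sqrt\lambda<r<1}\Big[r\artanh r+\frac{\lambda r^2}{r^2-\lambda}\Big].
 \label{eq:front}
\end{equation}

To compare with Ref.~\cite{harv23}, take $\alpha=0$ and $N=1$. Let $\mathcal E^2$ be the long time squared relative error of a concentration estimate obtained by linear error propagation from any time average. Then
\begin{equation}
 \mathcal E^2\,\Phi t\ \ge\ \frac{2}{1+\lambda}\ \ge\ \max\Big\{\frac{32}{16+s},\ \frac{s+4}{s+2},\ \frac{n}{n-1}\Big\}.
 \label{eq:error}
\end{equation}
The right-hand side exceeds $\max\{1,8/(4+s)\}$ for every $s>0$, and it holds for any number of unbound states. Near equilibrium, the true gain in accuracy per unit of dissipation is a quarter of what the earlier bound allows. By the last statement of Result~\ref{res:receptor}, the first inequality is attained on the optimal rings by an observer who sees only the bound time. Equations~\eqref{eq:ringfunctions} and \eqref{eq:ring} therefore solve, for every $n$, the optimization problem that was treated numerically in Ref.~\cite{harv23}. As a check, $n=3$ and $r=r'$ give $6/(3+r^2)$, which agrees with the formula for the uniform three-state ring in that work.

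We next allow different asymmetry parameters on different edges, arbitrary $u_i$, and any $d$. Suppose that $\epsilon_-\le|\epsilon_{ij}(x)|\le\epsilon_+$ on all coupled edges and for all $x$, where $0\le\epsilon_-\le\epsilon_+\le1$. We set $\kappa\equiv\tanh(\cA/4)$ and
\begin{equation}
 K(\epsilon,\theta)\equiv1+\frac{\epsilon^2(1-\theta^2)}{(1-\epsilon\theta)^2},\qquad
 K_-\equiv K(\epsilon_-,-\kappa),\qquad
 K_+\equiv K\big(\epsilon_+,\min\{\epsilon_+,\kappa\}\big).
\end{equation}

\begin{result}
\label{res:affinity}
For all $x$, the matrix $\tF$ is positive definite and $K_-\tF\le\cF\le K_+\tF$. Consequently,
\begin{equation}
 \frac d2\ln K_-\le\varDelta\cI\le\frac d2\ln K_+ .
 \label{eq:affinity}
\end{equation}
For all values of $d$, $\cA$, $\epsilon_-$ and $\epsilon_+$, each of the two bounds is approached by suitable networks measuring weak signals.
\end{result}

Three cases illustrate this result. First, in equilibrium with $|\epsilon_{ij}|=|1-2\alpha|$ on all coupled edges, the bounds coincide. Equation~\eqref{eq:binary} is then the exact loss per signal component for every network. Second, if the signal affects only one rate of each coupled edge, the loss per component ranges between $\frac12\ln(1+\e^{-\cA/2})$ and $\frac12\ln(1+\e^{\cA/2})$. It can therefore exceed $1/2$\,bit, in contrast to the loss of a receptor. Third, for $\epsilon_+<1$ we have $K_+\le1/(1-\epsilon_+^2)$ at any driving.

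In particular, a sensor with symmetric coupling, $\epsilon_+=0$, loses nothing. Hartich and Seifert suggested that stationary currents might carry additional information in this case \cite{hart16}. They do not, as long as the signal leaves the affinities unchanged. This condition is essential. On a uniform ring with rates $\e^{\pm x/2}$, which violates Eq.~\eqref{eq:LDB}, one has $\tF=0<\cF$.

\section{Continuous approximation schemes}
\label{sec:LNA}

The linear noise approximation describes many sensors and weak signals. We therefore keep $t$ fixed, let $N\to\infty$, and consider a signal $x_{t'}=\zeta_{t'}/\sqrt N$ for $0\le t'\le t$. The random process $\zeta$ is right-continuous with left limits, and $\avg{\exp(a\sup_{t'}|\zeta_{t'}|)}<\infty$ for some $a>0$. This includes all continuous Gaussian processes. The sensors start in the stationary distribution for $x=0$, independently of each other and of $\zeta$. In this section all stationary quantities refer to $x=0$.

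The approximation replaces the occupation numbers by $Np+\sqrt N\,v_{t'}$. With the generator $(Lh)_i\equiv\sum_jw_{ij}(h_j-h_i)$, the process $v$ obeys
\begin{equation}
 \frac{\dd}{\dd t'}\,h\cdot v_{t'}=v_{t'}\cdot Lh+(\nabla h,g)\cdot\zeta_{t'}+\xi_{t'}[\nabla h]
 \label{eq:langevin}
\end{equation}
for every $h$. The Gaussian white noise has covariance $\avg{\xi_{t'}[f]\,\xi_{t''}[f']}=(f,f')\delta(t'-t'')$, and $v_0$ is independent of the noise and the signal. For $n=2$, this is the Langevin equation of Ref.~\cite{hart16}. Let $\cI^{\rm lin}$ be the mutual information between the paths of $\zeta$ and $v$.

\begin{result}
\label{res:LNA}
The limit $\cI_\infty\equiv\lim_{N\to\infty}I[\zeta{:}\Gamma]$ exists, and for every $t$,
\begin{equation}
 \cI^{\rm lin}\le\cI_\infty\le K_+\,\cI^{\rm lin}.
 \label{eq:LNAratio}
\end{equation}
If the paths of $\zeta$ lie in an $m$-dimensional space of functions, then also
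\begin{equation}
 \cI_\infty-\cI^{\rm lin}\le\frac m2\ln K_+ .
 \label{eq:LNAdifference}
\end{equation}
For a receptor, $K_+$ can be replaced by $4\alpha^2-4\alpha+2$ at any driving.
\end{result}

For any receptor and any equilibrium sensor, the linear noise approximation thus retains at least half of the information, whatever the temporal statistics of $\zeta$. For a scalar signal ramp with unknown offset and slope, it loses at most one bit. The limit $\cI_\infty$ corresponds to the reaction-based Gaussian description of Ref.~\cite{moor25}. Result~\ref{res:LNA} bounds the discrepancy found there for all sensors of the present class.

\section{Conclusion}
\label{sec:conclusion}

For signals that act according to Eqs.~\eqref{eq:LDB} and \eqref{eq:alpha}, the half-bit limit of the binary sensor holds per signal component for all equilibrium networks, and it holds for receptors at any driving. Dissipation lowers the loss of a receptor at best as much as it does for a ring with two different edge biases. If the transitions are coupled to the signal with different asymmetries, driving can either raise or lower the loss, within the range given by Eq.~\eqref{eq:affinity}.

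Our results on the mutual information concern the limits $t\to\infty$ or $N\to\infty$. The loss at finite $t$ and $N$ remains to be studied. We have also counted only the dissipation of the sensor itself. It would be interesting to include the cost of the network that forms the time average, and to treat signals that change the affinities.

\appendix

\section{Time averages as a projection}
\label{app:projection}

Let $\hat n_{ij}$ be the total number of jumps $i\to j$. Given $x$, the quantity
\begin{equation}
 M[f]\equiv\sum_{ij}f_{ij}\big[\hat n_{ij}-w_{ij}(x)\htau_i\big]
\end{equation}
is a martingale with predictable quadratic variation $\sum_{ij}f_{ij}^2w_{ij}\htau_i$. For a gradient, the jump terms telescope. Denoting the state of sensor $k$ by $y^{(k)}$, we have
\begin{equation}
 M[\nabla h]=-\htau\cdot Lh+\sum_{k=1}^N\big[h(y^{(k)}_t)-h(y^{(k)}_0)\big].
 \label{eq:dynkin}
\end{equation}
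Since the graph is connected, every state observable equals $-Lh$ for some $h$, up to a constant. By Eq.~\eqref{eq:dynkin}, the variance of $-\htau\cdot Lh$ grows as $Nt\|\nabla h\|^2$. Differentiating $p\cdot Lh=0$ at fixed $h$ gives the response $-\partial_xp\cdot Lh=(g,\nabla h)$. These are standard identities, equivalent to the fluctuation-response relations of Ref.~\cite{ptas24}.

For $d=1$, linear error propagation gives the variance $\|\nabla h\|^2/[Nt\,(g,\nabla h)^2]$ for the estimate of $x$. Since
\begin{equation}
 \tF=\max_h\frac{(g,\nabla h)^2}{\|\nabla h\|^2},
 \label{eq:variational}
\end{equation}
its smallest value is $1/(Nt\tF)$. We call a time average optimal if it attains this value, which is the case for $\nabla h=\Pi g$.

In the next two appendices, we orient each edge $e=(i,j)$ so that its current $J_e\equiv\phi_{ij}-\phi_{ji}$ is non-negative. We write
\begin{equation}
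 T_e\equiv\phi_{ij}+\phi_{ji},\qquad r_e\equiv\frac{J_e}{T_e}\in[0,1),\qquad
 a_e\equiv\ln\frac{\phi_{ij}}{\phi_{ji}}=2\artanh r_e,\qquad \eta_e\equiv h_j-h_i .
\end{equation}
Then $\|\nabla h\|^2=\sum_eT_e\eta_e^2$ and $\sigma=\sum_eJ_ea_e$.

The current is conserved at every state. By repeatedly removing a directed cycle, we can thus write $J_e=\sum_{c\ni e}J_c$. Here the $c$ are simple cycles that follow the orientation, and $J_c>0$. This uniform cycle decomposition was used for other affinity bounds in Refs.~\cite{piet16,ohga23}. Each of these cycles satisfies
\begin{equation}
 \sum_{e\in c}\eta_e=0,\qquad 0<\sum_{e\in c}a_e\le\cA .
 \label{eq:cycle}
\end{equation}
In particular, all currents vanish for $\cA=0$.

\section{Optimal receptors}
\label{app:receptor}

In this appendix, we prove Result~\ref{res:receptor} and Eqs.~\eqref{eq:simple}--\eqref{eq:error}.

\subsection{Formula for the loss}

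With $\epsilon=1-2\alpha$, a receptor has $g=(\nabla u+\epsilon\chi)/2$. This splitting into an energetic and a kinetic part also appears in Ref.~\cite{fern23}. Binding and unbinding are equally frequent in any stationary state. Hence $(\chi,\nabla u)=0$ and $\|\chi\|^2=\|\nabla u\|^2=2\Phi$. It follows that $(\Pi\chi,\nabla u)=0$ as well, and
\begin{equation}
 \cF=\frac\Phi2(1+\epsilon^2),\qquad \tF=\frac\Phi2(1+\epsilon^2\lambda).
 \label{eq:Freceptor}
\end{equation}
This is Eq.~\eqref{eq:receptor}. If $B$ is the set of coupled edges, then $(\chi,\nabla h)=\sum_{e\in B}J_e\eta_e$. Thus $\lambda=0$ for $\cA=0$.

\subsection{Comparison with a ring}

Assume $\lambda>0$. Then $Q\equiv\sum_{e\in B}J_e>0$, so the graph has a cycle and $n\ge3$. We discard all cycles of the decomposition that contain no coupled edge. The remaining cycles give a conserved current $J'_e\le J_e$, with $J'_e=J_e$ on $B$. Each remaining cycle has at least two coupled edges, since $u$ returns to its initial value. It therefore has at most $n-2$ neutral edges. Summing over the remaining cycles,
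\begin{equation}
 \sum_cJ_c\le\frac Q2,\qquad \sum_{e\notin B}J'_e\le\frac{(n-2)Q}2 .
 \label{eq:counts}
\end{equation}
We define $r\in(0,1)$ and $r'\in[0,1)$ by
\begin{equation}
 S\equiv\sum_{e\in B}J_er_e=Qr,\qquad S'\equiv\sum_{e\notin B}J'_er_e=\frac{(n-2)Q}2\,r'.
\end{equation}

Since $\sum_eJ'_e\eta_e=0$, we have for every $\beta$
\begin{equation}
 (\chi,\nabla h)=(1-\beta)\sum_{e\in B}J_e\eta_e-\beta\sum_{e\notin B}J'_e\eta_e .
\end{equation}
We apply the Cauchy-Schwarz inequality, as in the response uncertainty relations \cite{asly24,kwon24}, and use $J_e'^{\,2}/T_e\le J'_er_e$. This gives $(\chi,\nabla h)^2\le[(1-\beta)^2S+\beta^2S']\,\|\nabla h\|^2$. The choice $\beta=S/(S+S')$ yields
\begin{equation}
 2\Phi\lambda\le\frac{SS'}{S+S'}=\frac Qr\,\lambda_n(r,r').
\end{equation}
In particular, $r'>0$. Another application of the same inequality gives $2\Phi=\sum_{e\in B}T_e\ge Q^2/S=Q/r$. Thus
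\begin{equation}
 \lambda\le\omega\,\lambda_n(r,r'),\qquad \omega\equiv\frac{Q}{2\Phi r}\le1 .
 \label{eq:omega}
\end{equation}

Next, we apply Jensen's inequality to the convex function $\artanh$, separately on the coupled and on the neutral edges. If the second inequality in Eq.~\eqref{eq:counts} is strict, we assign the missing weight to the value $r_e=0$. The result is
\begin{equation}
 \sum_eJ'_ea_e\ge2Q\artanh r+(n-2)Q\artanh r'=\frac Q2\,\cA_n(r,r').
\end{equation}
The left-hand side is at most $\sigma$. By Eqs.~\eqref{eq:cycle} and \eqref{eq:counts}, it is also at most $\cA Q/2$. Hence
\begin{equation}
 \cA\ge\cA_n(r,r'),\qquad s\ge\omega\,r\cA_n(r,r').
\end{equation}

Finally, we multiply both $r$ and $r'$ by $\gamma\equiv[\lambda/\lambda_n(r,r')]^{1/2}$, which satisfies $\gamma^2\le\omega\le1$ by Eq.~\eqref{eq:omega}. We have $\lambda_n(\gamma r,\gamma r')=\gamma^2\lambda_n(r,r')=\lambda$. By convexity, $\cA_n(\gamma r,\gamma r')\le\gamma\cA_n(r,r')$. The pair $(\gamma r,\gamma r')$ therefore satisfies all three relations in Eq.~\eqref{eq:ring}.

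\subsection{Rings that attain the bound}
\label{app:rings}

Consider the ring $n\to1\to\dots\to n-1\to n$ with $u_n=0$ and $u_i=1$ for $i<n$. Set $r_e=r$ on the two coupled edges and $r_e=r'$ on the others. Prescribe the forward and backward fluxes $(1\pm r_e)/(2r_e)$, so that $J_e=1$ and $T_e=1/r_e$. For any positive distribution $p$, the rates
\begin{equation}
 w_{ij}(x)=\frac{\phi_{ij}}{p_i}\,\e^{(1-\alpha_{ij})(u_j-u_i)x}
 \label{eq:ringrates}
\end{equation}
realize these fluxes at $x=0$. There we have $\sigma=\cA=\cA_n(r,r')$ and $\Phi=1/r$, so $s=r\cA_n(r,r')$.

Let $\beta=2r/[2r+(n-2)r']$. The increments $\eta_e=(1-\beta)r$ on the coupled edges and $\eta_e=-\beta r'$ on the neutral edges sum to zero, so they define a gradient. On every edge, $\chi_eJ_e-T_e\eta_e=\beta$. The difference between $\chi$ and this gradient is thus orthogonal to all gradients, and the gradient equals $\Pi\chi$. Its squared norm is $2(1-\beta)r$. Hence $\lambda=(1-\beta)r^2=\lambda_n(r,r')$.

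Now let $\alpha=0$ and $\nabla h=\Pi g=(\nabla u+\Pi\chi)/2$. The numbers $b_i\equiv\sum_j\phi_{ij}(h_j-h_i)=p_i(Lh)_i$ depend only on the fluxes. For the bound states, they are
\begin{equation}
\begin{aligned}
 4b_1&=-\beta(1+r')-\frac{1-r}{r}\,[1+(1-\beta)r],\\
 4b_i&=-2\beta r'\qquad(1<i<n-1),\\
 4b_{n-1}&=\beta(1-r')-\frac{1+r}{r}\,(1-r+\beta r).
\end{aligned}
\end{equation}
All of them are negative. We may therefore choose $p_i\propto-b_i$ for $i<n$. Then $Lh$ is constant on the bound states, so the optimal time average $-\htau\cdot Lh$ is an affine function of the bound time. This completes the proof of Result~\ref{res:receptor}.

\subsection{Explicit bounds}

We may assume $\lambda>0$. With $\rho\equiv(n-2)r'$ and $\artanh z\ge z$, Eq.~\eqref{eq:ring} gives
\begin{equation}
 \lambda=\frac{r^2\rho}{2r+\rho},\qquad \cA\ge2(2r+\rho),\qquad s\ge2r(2r+\rho).
\end{equation}
The inequalities $2r\rho\le(2r+\rho)^2/4$ and $r^2\rho\le(2r+\rho)^3/27$ imply $\lambda\le s/16$ and $\lambda\le\cA^2/108$. These are asymptotically attained for $r\to0$ with $\rho=2r$ and $\rho=r$, respectively.

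The other three bounds in Eq.~\eqref{eq:simple} follow from $1/\lambda=1/r^2+2/(r\rho)$, because $r\rho$ is at most each of $n-2$, $s/2$ and $\cA/2$. The first of them is approached for $r,r'\to1$. The constant $4$ in the other two is approached by taking $n\to\infty$ at fixed $\rho$, and then $\rho\to\infty$ with $r=1-\rho^{-2}$.

Inserting $\rho=2r\lambda/(r^2-\lambda)$ into $s\ge4r\artanh r+2r\rho$ gives Eq.~\eqref{eq:front}. This inequality becomes an equality for rings with $n\to\infty$ at fixed $r$ and $\rho$. Equation~\eqref{eq:error} follows from Eqs.~\eqref{eq:variational}, \eqref{eq:Freceptor} and \eqref{eq:simple}.

\section{Bounds from the cycle affinity}
\label{app:affinity}

In this appendix, we prove the matrix inequalities of Result~\ref{res:affinity} and their sharpness. Equation~\eqref{eq:affinity} then follows from Result~\ref{res:limit}.

\subsection{An inequality for gradients}

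We first show that every gradient satisfies
\begin{equation}
 \sum_eT_er_e^2\eta_e^2\le\kappa^2\sum_eT_e\eta_e^2 .
 \label{eq:key}
\end{equation}
The constant $\kappa=\tanh(\cA/4)$ is known from a different bound on static response \cite{owen20}. For $\cA=0$ there is nothing to prove. Otherwise, we define
\begin{equation}
 q(a)\equiv\frac{\kappa^2-\tanh^2(a/2)}{\tanh(a/2)},
\end{equation}
which is positive for $a<\cA/2$ and negative for $a>\cA/2$. Edges without current only help in Eq.~\eqref{eq:key}. On the other edges, $T_e(\kappa^2-r_e^2)=J_eq(a_e)$. By the cycle decomposition, it suffices to show $\sum_{e\in c}q(a_e)\eta_e^2\ge0$ for each cycle $c$.

This is clear if all $a_e\le\cA/2$. Otherwise, by Eq.~\eqref{eq:cycle}, exactly one edge, say $e=1$, has $a_1>\cA/2$. The remaining $a_e$ sum to at most $a'\equiv\cA-a_1<\cA/2$. The function
\begin{equation}
 \frac1{a\,q(a)}=\frac{\sinh a}{2a}\Big[1+\frac{1-\kappa^2}{\kappa^2-\tanh^2(a/2)}\Big]
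\end{equation}
increases on $(0,\cA/2)$. Hence $\sum_{e\ne1}1/q(a_e)\le1/q(a')$. Since $\eta_1=-\sum_{e\ne1}\eta_e$, the Cauchy-Schwarz inequality gives $\sum_{e\ne1}q(a_e)\eta_e^2\ge q(a')\eta_1^2$. Finally, with $z\equiv\tanh(a'/2)$,
\begin{equation}
 q(a_1)+q(a')=(r_1+z)\Big(\frac{\kappa^2}{r_1z}-1\Big)\ge0,
\end{equation}
because $\ln\tanh$ is concave and $a_1+a'=\cA$. This proves Eq.~\eqref{eq:key}.

\subsection{Upper and lower bound}

It suffices to compare the quadratic forms of $\cF$ and $\tF$ on an arbitrary nonzero vector. Taking the components of $u$ and $g$ along this vector, we may assume $d=1$ with nonconstant $u$. For $e=(i,j)$, let $\delta_e\equiv u_j-u_i$ and $\epsilon_e\equiv\epsilon_{ij}$. Equation~\eqref{eq:alpha} gives
\begin{equation}
 \cF=\frac14\sum_eT_e(1+\epsilon_e^2+2\epsilon_er_e)\delta_e^2,\qquad
 (g,\nabla h)=\frac12\sum_eT_e(1+\epsilon_er_e)\delta_e\eta_e .
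 \label{eq:edges}
\end{equation}
Since $r_e<1$, we have $\cF>0$.

For the upper bound, we choose $h=u$ in Eq.~\eqref{eq:variational}. Consider the average of $\epsilon_er_e$ with weights proportional to $T_e\delta_e^2$. By the Cauchy-Schwarz inequality and Eq.~\eqref{eq:key}, we can write it as $-\epsilon_+\theta$ with $|\theta|\le\kappa$. Therefore $\tF>0$ and
\begin{equation}
 \frac{\cF}{\tF}\le\frac{1+\epsilon_+^2-2\epsilon_+\theta}{(1-\epsilon_+\theta)^2}=K(\epsilon_+,\theta).
\end{equation}
Since $\partial_\theta K=2\epsilon^2(\epsilon-\theta)/(1-\epsilon\theta)^3$, the right-hand side is at most $K_+$.

For the lower bound, we apply the Cauchy-Schwarz inequality to Eq.~\eqref{eq:edges} with arbitrary $h$. This gives
\begin{equation}
 (g,\nabla h)^2\le\cF\sum_{e:\,\delta_e\ne0}\frac{T_e\eta_e^2}{K(\epsilon_e,-r_e)}
 \le\cF\sum_eT_e\eta_e^2\,\psi(r_e^2),
\end{equation}
where
\begin{equation}
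 \psi(z)\equiv\frac1{K(\epsilon_-,-\sqrt z)}=1-\frac{\epsilon_-^2(1-z)}{1+\epsilon_-^2+2\epsilon_-\sqrt z}.
\end{equation}
In the second step we used $|\epsilon_e|/(1+\epsilon_er_e)\ge\epsilon_-/(1+\epsilon_-r_e)$ on coupled edges. The function $1-\psi$ is a product of two non-negative, nonincreasing, convex functions on $[0,1]$. Thus $\psi$ is concave and nondecreasing. Jensen's inequality and Eq.~\eqref{eq:key} give $(g,\nabla h)^2\le\cF\psi(\kappa^2)\|\nabla h\|^2$. By Eq.~\eqref{eq:variational}, $\tF\le\cF/K_-$.

\subsection{Sharpness}

For $\cA>0$, take the ring of Appendix~\ref{app:rings} with $n=3$. Any $0<r<\kappa$ is possible, with $r'$ determined by $\cA_3(r,r')=\cA$. In Eq.~\eqref{eq:ringrates}, now choose the same value $\epsilon_e=\mp\epsilon$ on both oriented coupled edges. By Eq.~\eqref{eq:edges}, $\Pi g=\frac12(1\mp\epsilon r)\nabla u$ at $x=0$, and so $\cF/\tF=K(\epsilon,\pm r)$. The upper sign with $\epsilon=\epsilon_+$ and $r\to\min\{\epsilon_+,\kappa\}$ gives $K_+$. The lower sign with $\epsilon=\epsilon_-$ and $r\to\kappa$ gives $K_-$. For $\cA=0$, a binary sensor attains either bound.

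For $d>1$, we join $d$ copies at their state with $u=0$, and couple each copy to its own signal component. This creates no new simple cycles. Both matrices are then multiples of the identity at $x=0$, with the same ratio as before. Since $\ell$ is continuous and bounded, $\avg{\ell(x)}\to\ell(0)$ as the signal distribution shrinks to $x=0$.

\section{Long time limit of the mutual information}
\label{app:long}

In this appendix, we prove Result~\ref{res:limit}. We write $D$ for relative entropy, $H$ for entropy, and $P_x$ for the law of $\Gamma$ given $x$. Besides elementary information theory \cite{cove06}, we use two standard theorems. Relative entropy is jointly lower semicontinuous under weak convergence \cite{posn75}. Martingales with uniformly vanishing jumps, whose predictable covariations converge in probability to linear deterministic functions of time, converge to a Brownian motion \cite{ethi86}.

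\subsection{Basic estimates}

There is a constant $c_*$, depending only on the network and on $N$, with the following property. For $m,t\ge1$, set $\Lambda_m\equiv\e^{c_*m}$. For all $|x|,|x'|\le m$,
\begin{equation}
 D(P_x\|P_{x'})\le\Lambda_mt|x-x'|^2,\qquad
 \Big\langle\Big|\frac{\htau}{Nt}-p(x)\Big|^2\Big\rangle_x\le\frac{\Lambda_m}t,\qquad
 \avg{|\hat x-x|^2}_x\le\frac{\Lambda_m}t .
 \label{eq:estimates}
\end{equation}
Here $\hat x$ is a minimizer of $|\htau/(Nt)-p(\cdot)|$ over the ball of radius $m$.

To prove this, note that $g$ is bounded, so all rates and their inverses are at most $\e^{O(m)}$. The same holds for $1/p_i$, by applying $p_j\sum_kw_{jk}\ge p_iw_{ij}$ along a path from the most probable state. The first estimate follows from
\begin{equation}
 D(P_x\|P_{x'})=\sum_{ij}\avg{\htau_i}_x\,w_{ij}(x)\,(\e^{-z_{ij}}-1+z_{ij}),\qquad z_{ij}\equiv\ln\frac{w_{ij}(x)}{w_{ij}(x')}.
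 \label{eq:KL}
\end{equation}
For the second, solve $-Lh=f-p\cdot f$ with $h_1=0$ for a state observable $f$. The identity $\|\nabla h\|^2=-2\sum_ip_ih_i(Lh)_i$ gives $|h|\le\e^{O(m)}|f|$. The estimate then follows from Eq.~\eqref{eq:dynkin}.

For the third, define $\Psi(\pi,x)\equiv\sum_{ij}\pi_iw_{ij}(x)(u_j-u_i)$. It is linear in $\pi$ and vanishes for $\pi=p(x)$. By Eq.~\eqref{eq:alpha},
\begin{equation}
 \partial_x\Psi(\pi,x)\ge\sum_{e=(i,j)}\min\{\pi_iw_{ij},\pi_jw_{ji}\}\,(u_j-u_i)(u_j-u_i)^\T .
\end{equation}
We integrate this inequality from $x$ to $x'$ at fixed $\pi=p(x)$ and obtain
\begin{equation}
 \e^{-O(m)}|x'-x|^2\le(x'-x)\cdot\Psi\big(p(x)-p(x'),x'\big)\le\e^{O(m)}|x'-x|\,|p(x)-p(x')|.
\end{equation}
Hence $|x'-x|\le\e^{O(m)}|p(x')-p(x)|$, and the third estimate follows from the second.

We also need a bound on discrete entropy. If $Z\in\mathbb Z^d$ satisfies $\avg{|Z|_1}\le\mu$, comparison with geometric distributions gives
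\begin{equation}
 H[Z]\le d\big[(1+\mu)\ln(1+\mu)-\mu\ln\mu+\min\{\mu,1\}\ln2\big].
 \label{eq:entropy}
\end{equation}
This bound vanishes for $\mu\to0$ and is $O(\ln\mu)$ for large $\mu$.

\subsection{Gaussian channels}
\label{app:gauss}

For $\zeta$ with law $\nu$ and an independent standard Gaussian vector $\xi$, let
\begin{equation}
 G(\nu,\cF)\equiv I[\zeta{:}\,\zeta+\cF^{-1/2}\xi]=H[\zeta+\cF^{-1/2}\xi]-H[\cF^{-1/2}\xi].
\end{equation}
Adding independent noise cannot decrease entropy. For $0<\tF\le\cF$ and any $\nu$ with a finite second moment, we thus have
\begin{equation}
 0\le G(\nu,\cF)-G(\nu,\tF)\le\frac12\ln\frac{\det\cF}{\det\tF}.
 \label{eq:gauss}
\end{equation}
If $\nu$ is uniform on $[0,R]^d$, the upper bound is approached for $R\to\infty$. Indeed, for $U$ uniform on the unit cube, $H[U+R^{-1}\cF^{-1/2}\xi]$ is non-negative. It tends to $H[U]=0$, by convergence of the second moments and lower semicontinuity of the relative entropy with respect to a fixed Gaussian.

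We will use the following convergence criterion. Consider a sequence of inputs $\zeta$ and observations $\Gamma$, with conditional laws $P_\zeta$ and reference laws $P_0$. Suppose that a statistic of $\Gamma$ converges weakly, jointly with $\zeta$, to a variable $Z$ with conditional laws $Q_\zeta$, and that under $P_0$ it converges to $Q_0$. If in addition $\avg{D(P_\zeta\|P_0)}\to\avg{D(Q_\zeta\|Q_0)}<\infty$, then
\begin{equation}
 I[\zeta{:}\Gamma]\to I[\zeta{:}Z].
 \label{eq:criterion}
\end{equation}
The lower limit follows from data processing and lower semicontinuity. For the upper limit, write $I[\zeta{:}\Gamma]=\avg{D(P_\zeta\|P_0)}-D(\avg{P_\zeta}\|P_0)$ and apply the same two facts to the last term. In particular, $G(\nu,\cF)$ is weakly continuous in $\nu$ on the distributions supported in a fixed compact set.

\subsection{Narrow signal distributions}
\label{app:local}

Let $t\to\infty$ along a sequence, and let $x=x_t+\zeta/\sqrt{Nt}$ with $x_t\to x_*$. Suppose that the laws $\nu_t$ of $\zeta$ are supported in a fixed compact set and converge weakly to $\nu$. We claim that
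\begin{equation}
 \cI\to G(\nu,\cF),\qquad \tI\to G(\nu,\tF),
 \label{eq:local}
\end{equation}
where all stationary quantities are taken at $x_*$.

Consider the statistics
\begin{equation}
 Z_t[f]\equiv\frac1{\sqrt{Nt}}\sum_{ij}f_{ij}\big[\hat n_{ij}-w_{ij}(x_t)\htau_i\big].
\end{equation}
Along any convergent sequence of values of $\zeta$, Eq.~\eqref{eq:estimates} and the martingale central limit theorem show that they converge jointly to Gaussian variables $Z[f]$. These have mean $(f,g)\cdot\zeta$ and covariance $(f,f')$. Equation~\eqref{eq:KL} gives $D(P_x\|P_{x_t})\to\zeta^\T\cF\zeta/2$, uniformly in $\zeta$. Applying Eq.~\eqref{eq:criterion} to $Z_t[g]$ proves the first claim.

For the second claim, let $V_t\equiv[\htau-Ntp(x_t)]/\sqrt{Nt}$, whose components sum to zero. As in Eq.~\eqref{eq:dynkin},
\begin{equation}
 Z_t[\nabla h]=-V_t\cdot L(x_t)h+O(t^{-1/2}).
\end{equation}
Thus $V_t$ converges weakly to a Gaussian vector $V$, which is nondegenerate on this hyperplane and equivalent to the family of all $Z[\nabla h]$. In this family, $Z[\Pi g]$ is sufficient for $\zeta$. It has mean $\tF\zeta$ and covariance $\tF$. Lower semicontinuity gives $\liminf\tI\ge G(\nu,\tF)$.

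The opposite inequality requires convergence in total variation. Related local limit theorems can be found in Ref.~\cite{herv13}; here a direct argument suffices. Take one sensor with a fixed initial state. Generate its trajectory from a discrete Markov chain that is updated at the times of an independent Poisson process, whose rate $\Omega$ exceeds all escape rates. Let $k_i$ be the number of the resulting time intervals that are spent in state $i$, and let $k\equiv\sum_ik_i$. Then $k_i/t\to\Omega p_i$ in probability. Given all $k_i$, the vector $\htau/t$ has the Dirichlet distribution with these parameters.

By Stirling's formula and Scheff\'e's lemma, the conditional law of the vector $\sqrt t\,(\htau_i/t-k_i/k)_i$ approaches a fixed nondegenerate Gaussian on the hyperplane in total variation. Up to a vanishing error in total variation, the law of $V_t$ is therefore a convolution of some distribution with this Gaussian. Such convolutions have uniformly bounded, equicontinuous densities. Their weak convergence implies pointwise convergence of the densities, and hence convergence in total variation. This property is preserved by summing over the $N$ sensors and by averaging over the initial states. Since it holds along every convergent sequence of values of $\zeta$, it is uniform in $\zeta$.

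Now partition the range of $\zeta$ into finitely many sets of diameter at most $\eta$, and let $\zeta'$ be the label of the set containing $\zeta$. A mutual information is at most the largest relative entropy between two of its conditional laws. Equation~\eqref{eq:estimates} therefore gives
\begin{equation}
 \tI\le I[\zeta'{:}V_t]+I[\zeta{:}\Gamma|\zeta']\le I[\zeta'{:}V_t]+O(\eta^2).
\end{equation}
With $\zeta$ distributed according to $\nu_t$, we can couple $V_t$ and $V$ so that they agree with probability $1-o(1)$. Since $\zeta'$ takes finitely many values, conditioning on this event shows that $I[\zeta'{:}V_t]\le I[\zeta'{:}V]+o(1)$. The last mutual information is at most $G(\nu_t,\tF)$, which tends to $G(\nu,\tF)$. Letting $\eta\to0$ completes the proof of Eq.~\eqref{eq:local}.

\subsection{Arbitrary signal distributions}

For any discrete function $C$ of $x$, the chain rule applied to $\cI-\tI=I[x{:}\Gamma|\htau]$ gives
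\begin{equation}
 I[x{:}\Gamma|\htau,C]\le\cI-\tI\le I[x{:}\Gamma|\htau,C]+H[C|\htau].
 \label{eq:chain}
\end{equation}
The term $I[x{:}\Gamma|\htau,C]$ is the average of the losses for the signal distributions conditioned on $C$.

First, let the signal be supported in a compact set $X$. Take a cubic grid of spacing $R/\sqrt{Nt}$ with an independent uniform random offset, and condition on this offset throughout. Let $C$ and $\hat C$ in $\mathbb Z^d$ label the cells that contain $x$ and $\hat x$. Averaging over the offset and using Eq.~\eqref{eq:estimates},
\begin{equation}
 \avg{|C-\hat C|_1}=\frac{\sqrt{Nt}}R\,\avg{|x-\hat x|_1}=O(1/R).
\end{equation}
By Eq.~\eqref{eq:entropy}, $H[C|\htau]\le H[C-\hat C]$ vanishes for $R\to\infty$, uniformly in $t\ge1$ and in the signal distribution.

At fixed $R$, any sequence of cells meeting $X$ and of distributions on them has a subsequence to which Appendix~\ref{app:local} applies, with $x_*\in X$. By Eqs.~\eqref{eq:local} and \eqref{eq:gauss}, the conditional losses are thus at most $\max_X\ell+o(1)$, uniformly. Letting $R\to\infty$ proves Eq.~\eqref{eq:uniform}.

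Suppose in addition that the signal has a density. For almost every signal value $x_*$, the Lebesgue differentiation theorem shows that the rescaled distribution in the cell of $x_*$ tends to the uniform distribution $\nu_R$ on $[0,R]^d$. The conditional losses are bounded at fixed $R$ by Eq.~\eqref{eq:estimates}. Dominated convergence gives
\begin{equation}
 I[x{:}\Gamma|\htau,C]\to\big\langle G(\nu_R,\cF(x))-G(\nu_R,\tF(x))\big\rangle .
\end{equation}
For $R\to\infty$, this tends to $\avg{\ell(x)}$ by Appendix~\ref{app:gauss}. This proves Eq.~\eqref{eq:limit} for bounded signals.

It remains to control the tails. For any signal with $|x|\le m$, use a fixed grid of spacing $(\Lambda_mt)^{-1/2}$. Equation~\eqref{eq:estimates} gives $I[x{:}\Gamma|C]\le d$ and $\avg{|C-\hat C|_1}=O(\Lambda_m)$. By Eqs.~\eqref{eq:entropy} and \eqref{eq:chain}, the loss is $O(m)$, uniformly in $t\ge1$. Counting the cells also gives $\cI=O(m+\ln t)$.

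For an unbounded signal with $\avg{|x|}<\infty$, we now use $C=\max\{m,\lceil|x|\rceil\}$. Its entropy is finite, so $\cI$ is finite. Moreover, $H[C]\to0$ for $m\to\infty$ by Eq.~\eqref{eq:entropy}, since $\avg{C-m}\to0$. The values $C>m$ contribute $O(\sum_{k>m}k\,P(C=k))$ to Eq.~\eqref{eq:chain}, which also vanishes for $m\to\infty$, uniformly in $t$. The value $C=m$ is the bounded case. Taking first $t\to\infty$ and then $m\to\infty$ proves Eq.~\eqref{eq:limit}.

\section{Information in the linear noise approximation}
\label{app:LNA}

In this appendix, we prove Result~\ref{res:LNA}. Let $G_t(\cF)$ be the mutual information between $\zeta$ and the process
\begin{equation}
 \int_0^{t'}\cF\zeta_{t''}\,\dd t''+\cF^{1/2}W_{t'},\qquad0\le t'\le t,
 \label{eq:channel}
\end{equation}
where $W$ is a standard Brownian motion in $\mathbb R^d$.

By Eq.~\eqref{eq:langevin}, observing $v$ is equivalent to observing $v_0$ and the time integrals of $(\nabla h,g)\cdot\zeta+\xi[\nabla h]$ for all $h$. The gradients orthogonal to the components of $\Pi g$ contribute only independent noise. The components of $\Pi g$ give Eq.~\eqref{eq:channel} with $\tF$ in place of $\cF$. Hence $\cI^{\rm lin}=G_t(\tF)$.

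For the jump process, fix a path of $\zeta$. The occupation probabilities tend to $p$ uniformly on $[0,t]$ as $N\to\infty$. By the law of large numbers and the martingale central limit theorem, the process
\begin{equation}
 \frac1{\sqrt N}\sum_{ij}g_{ij}(0)\big[\hat n_{ij}(t')-w_{ij}(0)\htau_i(t')\big]
\end{equation}
converges weakly to the process \eqref{eq:channel}. The time-dependent version of Eq.~\eqref{eq:KL} gives $D(P_\zeta\|P_0)\to\frac12\int_0^t\zeta^\T\cF\zeta\,\dd t'$, which is the corresponding relative entropy for the process \eqref{eq:channel}. With $\bar\zeta\equiv\sup_{t'}|\zeta_{t'}|$, we also have $D(P_\zeta\|P_0)\le c_1t\bar\zeta^2\exp(c_1\bar\zeta/\sqrt N)$ for a constant $c_1$. The exponential moment assumption thus allows us to average over $\zeta$. Equation~\eqref{eq:criterion} yields $\cI_\infty=G_t(\cF)$.

The function $G_t$ is monotone in its matrix argument, because a smaller matrix amounts to additional noise. Furthermore, $G_t(\gamma\cF)$ is concave in $\gamma$, as is known from Ref.~\cite{guo05}. To see this directly, let $Z_\gamma$ and $Z_\delta$ be the outputs for $\gamma\cF$ and $\delta\cF$ with independent noises. Together they are equivalent to the output for $(\gamma+\delta)\cF$. Hence
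\begin{equation}
 G_t\big((\gamma+\delta)\cF\big)-G_t(\gamma\cF)=G_t(\delta\cF)-I[Z_\delta{:}Z_\gamma],
\end{equation}
and the right-hand side is nonincreasing in $\gamma$. Since $G_t(0)=0$ and $\cF/K_+\le\tF\le\cF$, we obtain
\begin{equation}
 G_t(\cF)\ge G_t(\tF)\ge G_t(\cF/K_+)\ge G_t(\cF)/K_+ .
\end{equation}
This is Eq.~\eqref{eq:LNAratio}.

Finally, suppose that $\zeta_{t'}=E_{t'}\vartheta$ with a random $\vartheta\in\mathbb R^m$ and a fixed $d\times m$ matrix $E_{t'}$, whose columns are linearly independent in $L^2[0,t]$. The two channels then reduce to $m$-dimensional Gaussian channels with the matrices $\int_0^tE^\T\cF E\,\dd t'$ and $\int_0^tE^\T\tF E\,\dd t'$. The first is at most $K_+$ times the second, so Eq.~\eqref{eq:gauss} gives Eq.~\eqref{eq:LNAdifference}. For a receptor, Eq.~\eqref{eq:Freceptor} gives $\cF\le(4\alpha^2-4\alpha+2)\tF$, and the same arguments apply with this constant.

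\end{document}
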